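# A SHORT PROOF OF EXACT QUADRATIC-TIME LEAVE-PAIR-OUT CROSS-VALIDATION FOR RANKING RLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short proof of the theorem of Pahikkala, Airola, Boberg, and Salakoski on leave-pair-out cross-validation (LPOCV) for the kernel ranking method RankRLS. With $m$ examples and $d$ outputs, the theorem says that a few stored matrices suffice to compute the exact predictions for any held-out pair in $O(d)$ time, and hence the whole LPOCV estimate in $O(m^2d)$ time.

The original proof combines a value regularization theorem, block inversion, a low-rank decomposition of a modified Laplacian, and the Sherman-Morrison-Woodbury formula. Ours uses one orthogonal projection and one derivative, which lead directly to three linear equations in three unknowns. It needs no additional stored matrices, and it covers singular kernel matrices without a limiting argument.

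## 1. INTRODUCTION

A ranking function is judged by how it compares objects with each other. When data are scarce, it is therefore natural to test a ranking method on each pair of examples after training it on all the others. This is leave-pair-out cross-validation (LPOCV). We study it for RankRLS [Pahikkala et al., 2007], a regularized least-squares (RLS) method that fits differences of scores and is closely related to MPRank [Cortes et al., 2007b]. One training run on $m$ examples takes $O(m^3)$ time, so retraining for every pair takes $O(m^5)$ time.

A quadratic-time approximation of LPOCV was given by [Cortes et al., 2007a]. The main theorem of [Pahikkala et al., 2008] shows that the exact value can also be found in quadratic time, after a precomputation comparable to one training run. Cross-validation for RankRLS is also treated in [Pahikkala et al., 2009], and LPOCV is implemented in the RLScore library [Pahikkala and Airola, 2016]. We know of no published proof of the theorem that is simpler than the original one.

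Hold-out formulas for regression have a longer history. They are known for kriging [Dubrule, 1983, Ginsbourger and Schärer, 2021], for linear models with correlated errors [Haslett, 1999], and for RLS and its variants with an intercept [Pahikkala et al., 2006, An et al., 2007, Liland et al., 2022]. We borrow two ideas from regression. The first is that deleting an observation has the same effect as adding an indicator variable for it [Bartlett, 1937, Salkever, 1976]. The second is to regard a hold-out solution as a solution of the full kernel system with zero coefficients at the held-out points, as in the leave-one-out argument of [Rippa, 1999]. We also use the familiar link between pairwise differences and centering, which underlies the Laplacian form of RankRLS.

Our contribution is the proof obtained by combining these ideas. The hold-out cost ignores three directions of the residual vector: a common shift and the two held-out coordinates. We remove all three with a single projection and solve for their three coefficients.

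## 2. PRELIMINARIES

Let $X=(x_1,\dots,x_m)$, where $m\ge 3$, be inputs from an arbitrary set, and let $Y=(y_1,\dots,y_m)^{\mathrm T}$ be their real scores. For a function $f$, we write $f(X)=(f(x_1),\dots,f(x_m))^{\mathrm T}$. The all-ones vector of $\mathbb R^m$ is $\vec 1$, and the standard basis vectors are $\vec e_1,\dots,\vec e_m$.

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. We use only the defining properties of these objects: the matrix $K=(k(x_i,x_j))_{i,j=1}^m$ is symmetric and positive semidefinite, and

$$\langle f,k(\cdot,x)\rangle_k=f(x)\qquad\text{for all } f\in\mathcal H. \tag{1}$$

We do not assume that $K$ is invertible.

For $U\subset\{1,\dots,m\}$, the complement is denoted by $\overline U$. A subscript $U$ selects the corresponding rows of a matrix or vector, or the corresponding inputs of $X$. Running times count arithmetic operations and accesses to stored entries.

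## 3. RANKRLS

Fix $\lambda>0$ and a hold-out set $U$ with $n=|\overline U|\ge1$. RankRLS, trained on the examples outside $U$, returns the function $f_{\overline U}\in\mathcal H$ that minimizes

$$J(f)=\frac12\sum_{i,j\in\overline U}\big((y_i-y_j)-(f(x_i)-f(x_j))\big)^2+\lambda\|f\|_k^2. \tag{2}$$

There is exactly one minimizer, since $J$ is continuous and strongly convex.

With $d$ outputs, $Y$ is an $m\times d$ matrix and (2) is minimized separately for each column. The hold-out predictions $f_{\overline U}(X_U)$ then form a $|U|\times d$ matrix.

## 4. LEAVE-PAIR-OUT CROSS-VALIDATION

The LPOCV estimate is

$$\binom m2^{-1}\sum_{|U|=2}\mu\big(Y_U,f_{\overline U}(X_U)\big), \tag{3}$$

where $\mu$ is any performance measure that can be evaluated on a pair in $O(d)$ time, such as the ranking error.

We first state a formula for the hold-out predictions. Both theorems of this section are proved in the appendix, starting from (1) and (2).

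**Theorem 1.** *Let $M=(I+\frac n\lambda K)^{-1}$, and let $E$ be the matrix whose columns are $\vec 1$ and the vectors $\vec e_h$, $h\in U$. Then $E^{\mathrm T}ME$ is invertible, and*

$$f_{\overline U}(X_U)=Y_U-E_U\,(E^{\mathrm T}ME)^{-1}E^{\mathrm T}MY. \tag{4}$$

When $U$ is a pair, $E^{\mathrm T}ME$ is a $3\times3$ matrix, and $M$ is the same for all pairs. This gives the main result, which is Theorem 2 of [Pahikkala et al., 2008]. We keep their list of stored matrices, so that the statements can be compared directly.

**Theorem 2.** *Put $n=m-2$, $\widetilde D=nI$, $C=(\vec1,\vec0,\vec0)\in\mathbb R^{m\times3}$, and*

$$Q=K(nK+\lambda I)^{-1},$$

*so that $Q=(\widetilde D+\lambda K^{-1})^{-1}$ whenever $K$ is invertible. Suppose that*

$$Q,\quad \widetilde DY,\quad Q\widetilde DY,\quad QC,\quad C^{\mathrm T}QC,\quad C^{\mathrm T}Y,\quad QCC^{\mathrm T}Y,\quad C^{\mathrm T}Q\widetilde DY \tag{5}$$

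*are available in memory. Then, for every pair $U$, the exact predictions $f_{\overline U}(X_U)$ can be computed in $O(d)$ time. The estimate (3) can be computed exactly in $O(m^2d)$ time. For a single output, these bounds are $O(1)$ and $O(m^2)$.*

The matrices (5) are formed once, in $O(m^3+m^2d)$ time. Our proof does not use $QCC^{\mathrm T}Y$.

## 5. DISCUSSION AND CONCLUSION

We have proved the LPOCV theorem for RankRLS directly from the definition of the learner. For comparison, the proof in [Pahikkala et al., 2008] has four stages:

1. The representer theorem turns (2) into a problem about predicted values, with a regularizer involving $K^{-1}$.
2. Block inversion shows that the held-out points may stay in this regularizer, a result due to [Rifkin and Lippert, 2007].
3. The Laplacian of the remaining points is written as a rank-three modification of a diagonal matrix, and the Sherman-Morrison-Woodbury formula is applied.
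4. Five further matrix identities express the outcome in terms of (5).

In our proof, one projection and one derivative replace the first three stages, and the fourth reduces to reading off the entries of two small matrices. Neither the representer theorem nor any formula for updating or partitioning an inverse is used. The invertibility of the $3\times3$ matrix, which is left implicit in the original argument, is immediate here from positive definiteness. We do not reprove the result of the second stage, which holds for general costs, because we have no need for it.

One could also derive the theorem from the regression results cited in the introduction. This requires identifying RankRLS with RLS having a free intercept and the parameter $\lambda/n$, and then proving the hold-out formula for that model. The latter is done by block inversion of a bordered kernel matrix in [Ginsbourger and Schärer, 2021], and by the Sherman-Morrison-Woodbury formula in [Liland et al., 2022]. The resulting predictions contain an intercept that changes from pair to pair. It cancels in score differences, but a further calculation is needed to recover $f_{\overline U}(X_U)$ itself, as Theorem 2 requires. Treating $\vec1$ and the indicator vectors alike, as columns of $E$, avoids all three of these steps.

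Finally, Theorem 1 is not restricted to pairs. With the matrices (5) formed for $n=m-h$, the same argument gives the predictions for any hold-out set of size $h<m$ in $O(h^3+h^2d)$ time.

## Appendix

**Proof of Theorem 1.** Both sides of (4) are defined column by column, so we may take $d=1$. Write $f=f_{\overline U}$, and project its residual orthogonally onto the column space of $E$:

$$Y-f(X)=E\vec w+\vec r,\qquad E^{\mathrm T}\vec r=\vec0. \tag{6}$$

The second equation says that $\vec r$ vanishes on $U$ and sums to zero. Since $E\vec w$ is constant on $\overline U$, the difference that is squared in (2) equals $r_i-r_j$.

For every $g\in\mathcal H$, the derivative of $J(f+tg)$ vanishes at $t=0$. Hence

$$\lambda\langle f,g\rangle_k=\frac12\sum_{i,j\in\overline U}(r_i-r_j)\big(g(x_i)-g(x_j)\big)=\sum_{i,j\in\overline U}(r_i-r_j)\,g(x_i)=n\sum_{i=1}^m r_i\,g(x_i),$$

where the last step uses the two properties of $\vec r$. By (1), the choices $g=k(\cdot,x_s)$ for $s=1,\dots,m$ give $\lambda f(X)=nK\vec r$. Thus (6) becomes

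$$Y=E\vec w+\Big(I+\frac n\lambda K\Big)\vec r=E\vec w+M^{-1}\vec r .$$

Multiplying by $E^{\mathrm T}M$ eliminates $\vec r$:

$$E^{\mathrm T}MY=(E^{\mathrm T}ME)\,\vec w. \tag{7}$$

The matrix $M$ is positive definite, and the columns of $E$ are linearly independent because $\overline U\neq\emptyset$. Therefore $E^{\mathrm T}ME$ is positive definite, and (7) determines $\vec w$. The rows of (6) indexed by $U$ read $f(X_U)=Y_U-E_U\vec w$, which is (4). $\square$

**Proof of Theorem 2.** Since $Q=KM/\lambda$, we have $M+nQ=(I+\frac n\lambda K)M=I$, that is, $M=I-nQ$. For $U=\{i,j\}$ and $E=(\vec1,\vec e_i,\vec e_j)$, this gives

$$E^{\mathrm T}ME=\begin{pmatrix}m&1&1\\1&1&0\\1&0&1\end{pmatrix}-n\begin{pmatrix}\vec1^{\,\mathrm T}Q\vec1&(Q\vec1)_i&(Q\vec1)_j\\(Q\vec1)_i&Q_{i,i}&Q_{i,j}\\(Q\vec1)_j&Q_{j,i}&Q_{j,j}\end{pmatrix},\qquad
E^{\mathrm T}MY=\begin{pmatrix}\vec1^{\,\mathrm T}Y-\vec1^{\,\mathrm T}Q\widetilde DY\\Y_i-(Q\widetilde DY)_i\\Y_j-(Q\widetilde DY)_j\end{pmatrix},$$

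where a single subscript selects a row. Every entry can be read from (5) in constant time, because $\vec1$ is the first column of $C$ and $Y=\widetilde DY/n$. Evaluating (4) therefore amounts to solving a $3\times3$ system with $d$ right-hand sides, which takes $O(d)$ time. Doing this for all $\binom m2$ pairs gives (3) in $O(m^2d)$ time. $\square$
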